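# On the records needed to estimate the effect of interventions in time series

Claude

*Autonomous unpublished manuscript*

**Abstract** Eichler and Didelez (2010) gave sufficient graphical conditions under which some components of a stationary multivariate time series identify the effect of an intervention. We keep their model, with a known Granger causal graph and positive transition densities, and consider finite-horizon strategies that have densities with respect to a known reference measure. Their back-door and front-door criteria are extreme cases of separation in one undirected graph. Suppose the recorded series form a separating set that includes the treatments, the responses and the series consulted by the strategy. Then the post-intervention distribution under any finite-memory strategy can be estimated strongly consistently from one ergodic path, with no mixing, Markov order, smoothness or uniform overlap assumption. For infinite state spaces we prove a converse that allows arbitrary gaps, mixed sampling frequencies and separate studies: to identify the effects of all strategies, a separating set for each treatment must be recorded jointly over arbitrarily long stretches. In this setting a cheapest identifying set, among all methods of identification, is given by a minimum cut when one treatment is controlled throughout, and is NP-hard to find when two are.

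**Keywords** Causal inference · Granger causality · Graphical models · Multicut · Universal consistency

## 1 Introduction

An investigator who wants to predict the consequences of intervening in a dynamic system must decide what to record. Eichler and Didelez (2010) studied this question for stationary time series with a known Granger causal graph. Their main result, Theorem 4.8, is a back-door criterion for single and sequential interventions, together with the smallest set of series that satisfies it. Their Theorem 4.12 adds a front-door criterion for a treatment that is controlled at every time up to the response.

Identification is now much better understood. For finite acyclic graphs, the factorisation of Tian and Pearl (2002) yields a complete algorithm (Shpitser and Pearl 2006; Huang and Valtorta 2006). Blondel et al. (2016) and Jahn et al. (2025) apply it to graphs with a vertex for each series and time point. For graphs with one vertex per series, Yvernes et al. (2025) characterise identification by adjustment, and Assaad (2024) extends the front-door criterion to instantaneous effects.

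These results leave three questions unanswered. The first is whether an identified effect can be estimated. The formulas condition on an infinite past, while the data form one finite path, and for general ergodic processes even a marginal density cannot be estimated consistently (Adams and Nobel 1998). Causal estimators therefore rely on further assumptions, such as smoothness and weak dependence (Li et al. 2016) or a known summary of the past (van der Laan and Malenica 2018).

The second question is whether the series must be recorded together and without gaps. In static problems, studies that record different variables can often be combined (Lee and Bareinboim 2020). In linear time series, temporally incomplete records can suffice (Reiter 2026).

The third question is which identifying set is cheapest. Flow algorithms answer this among static adjustment sets (van der Zander et al. 2019; Smucler and Rotnitzky 2022), and Akbari et al. (2022) treat the cost of experiments. Neither line of work minimises the cost of observation over all methods of identification.

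We address the three questions in the model of Eichler and Didelez by means of one undirected graph that does not depend on what is recorded. Section 2 describes the model and the admissible strategies. Section 3 gives the separation criterion, the estimator and the converse for incomplete records. Section 4 compares the criterion with the earlier ones and determines the cheapest identifying sets. Limitations are discussed in Sect. 5, and the proofs are collected in the appendix.

## 2 Graphs and interventions for time series

Let $X=X_V$ be a time series with $d=|V|$ real components, and write $\bar X_E(t)=\{X_E(t'):t'\le t\}$ for $E\subseteq V$.

### 2.1 Granger causal graphs

Let $G$ be a graph on $V$ with arrows and dashed undirected edges. Directed cycles are allowed, and every series may depend on its own past. We write $\mathrm{pa}(E)$ for the parents of $E$ and $\mathrm{an}(E)$ for its ancestors, including $E$. The *closure* of $E$ is $\mathrm{cl}(E)=E\cup\mathrm{pa}(E)$. The *blocks* of $E$ are its connected components under the dashed edges with both ends in $E$.

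Paths may repeat vertices. An intermediate vertex is a *collider* if both adjacent edges have an arrowhead or a dashed end there, and a *noncollider* otherwise. A path is *$m$-connecting* given $W$ if all its colliders and none of its noncolliders lie in $W$.

**Assumption**

- (T1) $X$ is stationary.
- (T2) Given $\bar X_V(t-1)$, the vector $X_V(t)$ has an almost everywhere positive density with respect to a fixed product $\nu=\bigotimes_v\nu_v$ of $\sigma$-finite measures.
- (GM) For disjoint $E_1,E_2,E_3$ with union $W$ the following hold.
  - (i) If no path from $E_1$ that ends with an arrow into $E_2$ is $m$-connecting given $E_2\cup E_3$, then $X_{E_2}(t)\perp\!\!\!\perp\bar X_{E_1}(t-1)\mid\bar X_{E_2\cup E_3}(t-1)$.
  - (ii) If no dashed edge joins $E_1$ and $E_2$, and no path between them with arrowheads at both ends is $m$-connecting given $W$, then $X_{E_1}(t)\perp\!\!\!\perp X_{E_2}(t)\mid\bar X_W(t-1)$.

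Let $\mathcal P(G)$ be the class of laws $\mathbb P$ with these properties. Here (GM) is the global Markov property of Eichler (2007). We regard $\nu$ as known. Passing to equivalent measures, we take each $\nu_v$ to be a probability measure.

Eichler and Didelez also impose a condition (T3): up to null sets, an event determined both by $\bar X_{E_1\cup E_3}(t)$ and by $\bar X_{E_2\cup E_3}(t)$ is determined by $\bar X_{E_3}(t)$. Our positive results do not need (T3), and our counterexamples satisfy it.

Let $f_E(t)$ be the conditional density of $X_E(t)$ given $\bar X_V(t-1)$. Taking $W=V$ in (GM) gives:

- (M1) $f_E(t)$ depends on the past only through $\bar X_{\mathrm{cl}(E)}(t-1)$.
- (M2) $f_{E\cup E'}(t)=f_E(t)f_{E'}(t)$ for disjoint $E,E'$ not joined by a dashed edge.

### 2.2 Strategies and their effects

Fix nonempty sets $A$ of treatments and $B$ of responses, and a set $C$ of series that may be consulted when treating. We divide $A$ into *intermittent* treatments $A_0$, which may be controlled at any selection of times, and *sustained* treatments $A_1$, which are controlled throughout. We assume $B\cap A_1=\emptyset$ and put $S_0=A\cup B\cup C$.

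**Definition 2.1** (*Strategy*) A strategy $s$ consists of a horizon $h$, sets $A_1\subseteq A(t)\subseteq A$ for $1\le t\le h$, and densities $\pi_{a,t}=\pi_{a,t}(x_a(t)\mid\bar x_C(t-1))$ with respect to $\nu_a$ for $a\in A(t)$. Under $\mathbb P_s$, the past $\bar X_V(0)$ keeps its law and $X_V(t)$ has conditional density

$$f_{V\setminus A(t)}(t)\prod_{a\in A(t)}\pi_{a,t},\qquad 1\le t\le h.\tag{2.1}$$

The *effect* of $s$ is the law of $X_B(1),\dots,X_B(h)$ under $\mathbb P_s$. The strategy has *finite memory* if its densities involve only finitely many past values.

Formula (2.1) expresses the stability assumptions (I1)–(I4) of Eichler and Didelez. For discrete treatments it covers atomic, conditional and random interventions. It does not cover setting a continuous treatment to one value. Even the law of $X_V$ need not determine the outcome of that intervention, since conditional distributions can be changed on null sets.

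A set $S$ is *identifying* if any two laws in $\mathcal P(G)$ that agree on $X_S$ give every strategy the same effect.

## 3 Identification and estimation of effects

Delete from $G$ the arrows into $A_1$, and then add arrows from every vertex of $C$ to every other vertex of $A$. Let $D$ be the set of ancestors of $B$ in this modified graph. By (M1) and (2.1), treatments outside $D$ do not influence the effect, so we assume $A\subseteq D$. Then $C\subseteq D$. Put

$$F=D\setminus A_1,\qquad N=\mathrm{an}(D).$$

Here and below, parents and ancestors refer to the original graph $G$. Note that $\mathrm{cl}(F)\subseteq D$.

### 3.1 Separation criterion

Let $G^*=G^*_N$ be the undirected graph on $N$ in which two vertices are adjacent when they lie in the closure of a common block of $N$. This is the augmented graph of Richardson (2003).

**Definition 3.1** (*Separating set*) For $a\in A$, let $K_a$ be the block of $F\cup\{a\}$ that contains $a$. The *back door* and *front door* of $a$ are

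$$\mathrm{bd}(a)=\mathrm{cl}(K_a),\qquad \mathrm{fd}(a)=\bigcup\{\mathrm{cl}(K):K\text{ a block of }F,\ a\in\mathrm{cl}(K)\}.$$

A set $S$ *separates at $a$* if it meets every path in $G^*$ from $\mathrm{bd}(a)$ to $\mathrm{fd}(a)$. Endpoints and paths of length zero count. The set is *separating* if it separates at every $a\in A$.

For $a\in A_0$ we have $\mathrm{bd}(a)\subseteq\mathrm{fd}(a)$, so separation at $a$ means $\mathrm{bd}(a)\subseteq S$.

**Theorem 3.2** (Separation criterion) *Let $S\supseteq S_0$, and suppose that every $\nu_v$ has infinite support. The following are equivalent.*

- *(a) $S$ is separating.*
- *(b) $S$ is identifying.*
- *(c) For every finite-memory strategy there is an estimator based on $X_S(1),\dots,X_S(n)$ that converges to the effect in total variation, almost surely under every ergodic law in $\mathcal P(G)$.*

*Statement (a) implies (b) and (c) without the condition on the supports.*

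To state the identifying formula, put $O=S\cap N$ and let $H_1,H_2,\dots$ be the connected components of $G^*-O$. Let $Z_j$ be the union of the blocks of $N$ whose closure meets $H_j$, and $R_j$ the union of the blocks of $F$ whose closure meets $H_j$. Further, put

$$R_0=F\setminus\bigcup_{j\ge1}R_j,\qquad J_j=(Z_j\cap\mathrm{cl}(R_j))\setminus R_j,\qquad I_j=(Z_j\cap O)\setminus\mathrm{cl}(R_j).$$

The letter $p$ denotes conditional densities under $\mathbb P$.

**Theorem 3.3** (Product of G-formulas) *Let $\mathbb P\in\mathcal P(G)$ and let $S\supseteq S_0$ be separating. Then $R_0\subseteq O$ and $J_j\subseteq O$. Under $\mathbb P_s$, the conditional density of $X_{O\cap D}(1),\dots,X_{O\cap D}(h)$ given $\bar X_O(0)$ equals, almost everywhere,*

$$w=\prod_{t=1}^h\Big[p\big(x_{R_0\setminus A(t)}(t)\mid\bar x_O(t-1)\big)\prod_{a\in A(t)}\pi_{a,t}\Big]\prod_{j\ge1}g_j,\tag{3.1}$$

*where*

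$$g_j=\int\prod_{t=1}^h p\big(x_{(Z_j\cap O)\setminus J_j}(t)\mid x_{J_j}(t),\bar x_O(t-1)\big)\prod_{t=1}^h\nu_{I_j}\big(dx_{I_j}(t)\big).\tag{3.2}$$

Each $g_j$ has the form of a G-formula (Robins 1986). The decomposition is a process-level version of the factorisation of Tian and Pearl (2002), whose criterion likewise looks for hidden connections between a treatment and its children. The proof is unchanged if the $\pi_{a,t}$ also depend on $\bar X_O(0)$.

### 3.2 Estimation from a single path

Let $Y_k=(X_O(k+1),\dots,X_O(k+h))$, and let $p_k$ be its conditional density given $\bar X_O(k)$, with respect to $\lambda=\nu_O^{\otimes h}$. Let $\pi_k$ be the product of the densities of the strategy when it is started after time $k$. Every conditional density in (3.1) and (3.2) is a ratio of marginals of $p_0$. We may therefore write (3.1) as $w(p_0,\pi_0)$, and extend it to arbitrary densities by reading $0/0$ as $1$. The density $w_k=w(p_k,\pi_k)$ describes the effect given the history at time $k$.

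We estimate $p_k$ through the bounded function $r_k=p_k/(1+p_k)$, using the loss

$$\ell(r,y)=(1-r(y))^2+\int r^2\,d\lambda.$$

Enumerate as $r^{(1)},r^{(2)},\dots$ the $[0,1]$-valued step functions of $y$ and finitely many past observations that have rational values and finitely many rational boxes. Let $r_k^{(j)}$ be the function of $y$ obtained by inserting the history at time $k$. Define

$$\hat r_k=\sum_j\omega_{k,j}\,r_k^{(j)},\qquad \omega_{k,j}\propto2^{-j}\exp\Big(-\frac14\sum_{\substack{1\le i\le k-h\\ i\equiv k\ (\mathrm{mod}\ h)}}\ell\big(r_i^{(j)},Y_i\big)\Big),$$

with weights summing to one.

For a function $q$ with values in $[0,\infty]$, define a probability density $\mathcal Nq$ as follows. If $\int q\,d\lambda\le1$, let $\mathcal Nq=q+1-\int q\,d\lambda$. Otherwise let $\mathcal Nq=\min(q,\kappa)$, with $\kappa$ chosen to make the integral one. Our estimator is

$$\hat w_k=\Psi(\hat r_k,\pi_k),\qquad \Psi(r,\pi)=\mathcal N\,w\Big(\mathcal N\frac r{1-r},\pi\Big).$$

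Observations before time 1 are replaced by zero wherever the estimator calls for them. Thus $\hat w_k$ uses only $X_O(1),\dots,X_O(k)$.

**Theorem 3.4** (Universal consistency) *Let $S\supseteq S_0$ be separating and let $s$ have finite memory. For every $\mathbb P\in\mathcal P(G)$,*

$$\frac1n\sum_{k=1}^n\|\hat w_k-w_k\|_{L^1(\lambda)}\to0\quad\text{almost surely}.\tag{3.3}$$

*If $\mathbb P$ is ergodic, the $B$-marginal of $n^{-1}\sum_{k\le n}\hat w_k$ converges almost surely to the effect of $s$ in total variation.*

In the ergodic case, the post-intervention mean of every bounded function of the responses is therefore estimated consistently. The treatment probabilities need not be bounded away from zero.

The construction builds on universal prediction (Algoet 1992; Györfi and Lugosi 2002) and on exponential weighting (Cesa-Bianchi and Lugosi 2006). Working with $p/(1+p)$ is the device of noise-contrastive estimation (Gutmann and Hyvärinen 2012). Dębowski (2022) studies conditional density estimation under a finite entropy rate. The bounded loss and the map $\mathcal N$ let us do without that assumption.

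### 3.3 Incomplete records and separate studies

A *study* is a set $\Delta\subseteq V\times\mathbb Z$. It supplies the joint law of the $X_v(t)$ with $(v,t)\in\Delta$. A *design* is any nonempty family of studies, and it is identifying if these laws determine the effect of every strategy within $\mathcal P(G)$. A set $S$ is *covered* if, for every $L$, some study records all of $S$ at $L$ consecutive times.

**Theorem 3.5** (Converse for arbitrary designs) *Suppose that every $\nu_v$ has infinite support and that, for some $a\in A$, no covered set separates at $a$. Then there are two laws in $\mathcal P(G)$ that agree on every study but give different effects to some finite-memory strategy. Both are ergodic Markov processes of finite order and satisfy (T3). If $B=\{b\}$ and $\nu_b$ is equivalent to Lebesgue measure, the two values of $\mathbb E_sX_b(h)$ can be given opposite signs.*

By stationarity, the design determines the law of $X_S$ whenever $S$ is covered. Theorems 3.3 and 3.5 thus give the following.

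**Corollary 3.6** *Suppose that every $\nu_v$ has infinite support and that every study records $S_0$ at all times. Suppose also that there is only one treatment, or that one covered set contains all other covered sets. Then the design is identifying if and only if some separating set is covered.*

The second alternative includes every single study with periodic sampling. There, recording a covariate at all but one of every thousand times does no more to make the design identifying than omitting it.

*Example 3.7* Let $G$ have the arrows $z_i\to a$, $z_i\to c_i$ and $a\to c_i\to b$ for $i=1,2$. One study records everything except $z_1$, and another everything except $z_2$. If the vertices were single random variables, the effect of $a$ on $b$ would be identified as

$$\sum_{c_1,c_2}p(b\mid c_1,c_2)\prod_{i=1}^2\sum_{z_i}p(c_i\mid a,z_i)\,p(z_i).$$

For time series with infinite state spaces the design is not identifying, because both $z_i$ lie in $\mathrm{bd}(a)\cap\mathrm{fd}(a)$. Earlier values of the treatment can depend jointly on the two covariates, and neither study shows how.

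## 4 Minimal identifying sets

Throughout this section every $\nu_v$ has infinite support. As in Eichler and Didelez (2010), only sets containing $S_0$ are considered.

### 4.1 Back-door and front-door sets

Let $A=\{a\}$, $B=\{b\}$ and $C\subseteq\mathrm{an}(b)$. If $a$ is intermittent, then $F=N=\mathrm{an}(b)$, and the set constructed in their Theorem 4.8(ii) is $\{b\}\cup\mathrm{bd}(a)$. By Theorem 3.5, no method can dispense with recording $\mathrm{bd}(a)$ jointly. If $a$ is sustained, their set still contains $\mathrm{bd}(a)$ and is separating, but it can be far from smallest.

Their front-door criterion concerns a sustained treatment, with $C\subseteq\{a\}$. It requires a mediating set $W$ that intercepts all directed paths from $a$ to $b$, has no parents outside $W\cup\{a\}$, and has no dashed edges to its complement. A child of $a$ in $F$ has a directed path to $b$ avoiding $a$. This path meets $W$, and tracing it backwards shows that the child lies in $W$. Hence $\mathrm{fd}(a)\subseteq W\cup\{a\}$. The two criteria therefore cut the paths of Definition 3.1 at their first and last vertices respectively.

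The restriction $C\subseteq\mathrm{an}(b)$ matters. Take $a\to b$, $a\to c\leftarrow u$ and a dashed edge between $a$ and $c$, with $a$ intermittent and $C=\{c\}$. The set $\{a,b,c\}$ meets the path condition of their Theorem 4.8(i), but it is not identifying, since $u\in\mathrm{bd}(a)$. For conditional sequential strategies, the ancestors of $C$ must be taken into account.

*Example 4.1* Let $a$ be sustained and $C=\emptyset$, and let $G$ consist of

$$a\to c\to b,\qquad a\leftarrow u_i\to b,\qquad z\to v_i\to a,\qquad z\to v_i'\to c\qquad(1\le i\le m).$$

The back-door criterion needs $2m+2$ series and the front-door criterion needs $m+4$. The four series $a,b,c,z$ form a separating set for every $m$. No smaller set does, because $(u_1,c)$ and $(v_1,z,v_1')$ are disjoint paths in $G^*$ from $\mathrm{bd}(a)$ to $\mathrm{fd}(a)$.

### 4.2 Sets of minimum cost

Give each series a nonnegative rational cost, or infinite cost if it cannot be observed. Put $S_1=S_0\cup\bigcup_{a\in A_0}\mathrm{bd}(a)$.

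**Theorem 4.2** (Cheapest identifying sets) *Under the conventions of this section, every identifying set contains $S_1$, and the following hold.*

- *(i) If $A_1=\emptyset$, then $S_1$ is identifying.*
- *(ii) If $A_1=\{a\}$, one maximum flow computation finds a cheapest identifying set. The least number of series that must be added to $S_1$ equals the largest number of vertex-disjoint paths from $\mathrm{bd}(a)$ to $\mathrm{fd}(a)$ in $G^*-S_1$.*
- *(iii) If $|A_1|=2$, deciding whether $k$ additional series suffice is NP-complete. This holds even with one response, $A_0=C=\emptyset$ and no dashed edges.*
- *(iv) For any $A_1$, the question in (iii) can be decided in time $2^{O(k^3)}d^{O(1)}$.*

## 5 Discussion and conclusions

For strategies with densities and infinite state spaces, one separation condition decides whether a set of series containing $S_0$ identifies the effects and whether it allows them to be estimated from a single ergodic path. With an intermittent treatment the whole back door must be recorded. With a sustained treatment any cut between the two doors will do, and the saving can be arbitrarily large.

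The results have limits. Theorem 3.4 gives no rate, and convergence in total variation does not cover the means of unbounded responses. The converse concerns all horizons together, and its counterexamples use long lags and many states. A fixed horizon, a known maximal lag or a linear model may therefore permit smaller records. Instantaneous effects are excluded by (2.1). Finally, we do not settle designs in which each of several treatments has a covered set separating at it, but no covered set serves them all.

## Appendix

### A. Auxiliary results

**Lemma A.1** *If $q_i\to q$ in $\lambda$-measure and $q$ is a probability density, then $\mathcal Nq_i\to q$ in $L^1(\lambda)$.*

*Proof* Given $\delta\in(0,1)$, choose $\kappa$ with $\int\min(q,\kappa)\,d\lambda=1-\delta$. By bounded convergence, $\min(q_i,\kappa)\to\min(q,\kappa)$ in $L^1$. For large $i$ the integral of $\min(q_i,\kappa)$ is thus below one, so $\mathcal Nq_i\ge\min(q_i,\kappa)$. Hence
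$$\|\mathcal Nq_i-q\|_1=2\int(q-\mathcal Nq_i)^+d\lambda\le2\delta+o(1).\qquad\square$$

A *cell* is a finite family of $\pm1$-valued variables, called bits, with a strictly positive joint law. Each bit is located at a point $(v,t)$. A cell generates a time series as follows. Take independent copies indexed by $\tau\in\mathbb Z$, and shift copy $\tau$ by $\tau$ time units. Each point $(v,t)$ then carries a vector of $n_v$ bits, one for each bit of the cell at vertex $v$. Partition $\mathbb R$ into $2^{n_v}$ Borel sets of positive $\nu_v$-measure, which is possible when the support is infinite. Given the bits, draw the $X_v(t)$ independently, each from $\nu_v$ conditioned on the set indexed by its bit vector.

**Lemma A.2** *If the bits of a cell satisfy (M1) and (M2), the series it generates is an ergodic Markov process of finite order that belongs to $\mathcal P(G)$ and satisfies (T3).*

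*Proof* Stationarity, (T2) and the finite order follow from the construction. The series is finitely dependent and hence ergodic.

The independences in (GM) pass from one cell to its independent copies, and from the bits to $X$. It therefore suffices to prove (GM) for a cell, which we do by moralisation. Let $W=E_1\cup E_2\cup E_3$ and $G'=G^*_{\mathrm{an}(W)}$. By (M1) and (M2), the law of the past of $\mathrm{an}(W)$ is a finite product of factors, each involving the closure of one block. Given the past of $W$, the pasts of the components of $G'-W$ are thus independent, and each depends only on the past of its neighbours in $G'$.

Average $f_{E_2}(t)$ over these components. The conclusion of (i) can fail only if $G'$ has a path from $E_1$ to $\mathrm{pa}(E_2)$ with no vertex in $W$ after the first. Average $f_{E_1}(t)f_{E_2}(t)$ in the same way. When no dashed edge joins $E_1$ and $E_2$, the conclusion of (ii) can fail only if $G'-W$ has a path from $\mathrm{pa}(E_1)$ to $\mathrm{pa}(E_2)$.

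In either case, replace each edge of the path by a path of $G$ within $\mathrm{an}(W)$ whose intermediate vertices are all colliders. Append the arrow into $E_2$ and, in case (ii), the arrow into $E_1$. All noncolliders lie outside $W$. At each collider outside $W$, insert an excursion along a shortest directed path to $W$ and back. The result is $m$-connecting given $W$, which contradicts the hypothesis of (ii). In case (i), its part after the last visit to $E_1$ gives the contradiction.

For (T3), take an event as in that condition and work conditionally on $\bar X_{E_3}(t)$. The copies remain independent, with positive laws on their remaining bits. Given the bits, $X_{E_1}$ and $X_{E_2}$ are independent, and each depends only on its own bits. The event is therefore determined by the bits at $E_1$, and also by those at $E_2$. Its probability given the copies with $|\tau|\le n$ is then a function of each of two disjoint finite sets of bits. By positivity this function is constant. Letting $n\to\infty$ shows that the event has conditional probability zero or one. $\square$

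### B. Proofs

*Proof of Theorem 3.3* We proceed in four steps.

*Step 1: graphical facts.* The closure of a block of $N$ or of $F$ is a clique of $G^*$, so it meets at most one $H_j$. Hence the $R_j$ are disjoint, and

$$R_j\subseteq Z_j,\quad H_j\subseteq Z_j,\quad \mathrm{cl}(Z_j)\subseteq O\cup H_j,\quad \mathrm{cl}(N\setminus Z_j)\subseteq N\setminus H_j,\quad \mathrm{cl}(R_0)\subseteq O.$$

Also $A_0\subseteq R_0$, because $\mathrm{bd}(a)\subseteq S$ for $a\in A_0$. We claim that

$$\mathrm{cl}(J_j)\subseteq O,\quad\text{and no dashed edge joins }J_j\text{ and }R_j.\tag{B.1}$$

Let $v\in J_j\subseteq D$. If $v\in F$, its block in $F$ is not part of $R_j$. The closure of that block misses $H_j$, and the block has no dashed edge to $R_j$. If $v\in A_1$, then $v$ lies in the closure of a block of $R_j$, so $\mathrm{fd}(v)$ meets $H_j$. By separation, $\mathrm{bd}(v)$ misses $H_j$. But $\mathrm{bd}(v)$ contains $\mathrm{cl}(v)$ and the closure of every block of $F$ joined to $v$ by a dashed edge. This proves (B.1).

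*Step 2: a noncausality relation.* Fix $j\ge1$, drop it from the notation, and put $W=N\setminus H$. We claim that

$$p\big(x_{Z\cap O}(t)\mid\bar x_W(t-1)\big)=p\big(x_{Z\cap O}(t)\mid\bar x_O(t-1)\big).\tag{B.2}$$

Suppose a path from $u\in W\setminus O$ ends with an arrow into $Z\cap O$ and is $m$-connecting given $O$. From each noncollider, arrows along the path lead to a collider or an endpoint, so the path lies in $N$. List $u$ and the noncolliders in order. None is in $O$. Only colliders lie between successive entries, so these entries are equal or adjacent in $G^*$. The last entry is a parent of $Z$ and thus lies in $H$. Hence $u\in H$, a contradiction. Now (GM)(i) gives (B.2).

*Step 3: one hidden component.* Let $\mathbb Q$ be the law under which $\bar X_V(0)$ is distributed as under $\mathbb P$, while the $X_v(t)$, $1\le t\le h$, are independent draws from the $\nu_v$, independent of that past. By (T2), $\mathbb Q$ and $\mathbb P$ are equivalent on histories up to time $h$. Write $\Lambda_E=\prod_{t=1}^hf_E(t)$.

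Since $N$ contains its parents, $\Lambda_N$ is the density of $\mathbb P$ relative to $\mathbb Q$ on $\bar X_N(h)$. Therefore

$$\mathbb E_{\mathbb Q}[\Lambda_N\mid\bar X_W(h)]=\prod_tp\big(x_W(t)\mid\bar x_W(t-1)\big).$$

By (M2), $\Lambda_N=\Lambda_Z\Lambda_{N\setminus Z}$ and $f_W(t)=f_{Z\cap O}(t)f_{N\setminus Z}(t)$. By (M1), $f_{N\setminus Z}(t)$ involves only series in $W$. The positive factor $\Lambda_{N\setminus Z}$ thus cancels from both sides, and (B.2) yields

$$\mathbb E_{\mathbb Q}[\Lambda_Z\mid\bar X_W(h)]=\prod_tp\big(x_{Z\cap O}(t)\mid\bar x_O(t-1)\big).\tag{B.3}$$

Put $U=Z\setminus\mathrm{cl}(R)=Z\setminus(R\cup J)$. By (B.1) and (M2),

$$\frac{\Lambda_Z}{\Lambda_J}=\Lambda_R\prod_t\frac{f_Z(t)}{f_{R\cup J}(t)}.$$

The ratio at time $t$ is a conditional density of $X_U(t)$, and $\Lambda_R$ does not involve $U$. Integrating successively over $x_U(h),\dots,x_U(1)$ therefore leaves $\Lambda_R$. Moreover, $\Lambda_J=\prod_tp(x_J(t)\mid\bar x_O(t-1))$ by (B.1).

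Now condition on $\bar X_W(h)$ under $\mathbb Q$. This absorbs the integrations over $U\cap H$ and, by Tonelli's theorem, commutes with those over $U\cap O=I$. With (B.3) we obtain

$$\mathbb E_{\mathbb Q}[\Lambda_{R_j}\mid\bar X_{N\setminus H_j}(h)]=g_j.\tag{B.4}$$

*Step 4: combining the components.* Since $\mathrm{cl}(F)\cup C\subseteq D$ and $A_0\subseteq R_0$, the density of $\mathbb P_s$ relative to $\mathbb Q$ on $(\bar X_V(0),X_D(1),\dots,X_D(h))$ is

$$\prod_t\Big[f_{R_0\setminus A(t)}(t)\prod_{a\in A(t)}\pi_{a,t}\Big]\prod_{j\ge1}\Lambda_{R_j}.$$

The required conditional density is the $\mathbb Q$-expectation of this expression given $\bar X_O(h)$. Conditioning on $X_{O\setminus D}(1),\dots,X_{O\setminus D}(h)$ changes nothing here, as they are $\mathbb Q$-independent of the rest.

The bracket involves only series in $O$ and equals the bracket in (3.1). For $i\ne j$, neither $\Lambda_{R_i}$ nor $g_i$ involves $H_j$. By (B.4) we may therefore replace the $\Lambda_{R_j}$ by the $g_j$, one at a time, inside the expectation. The result is a function of $\bar X_O(h)$ and equals (3.1). $\square$

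*Proof of Theorem 3.4* We first show that

$$\frac1n\sum_{k\le n}\|\hat r_k-r_k\|^2_{L^2(\lambda)}\to0\quad\text{almost surely}.\tag{B.5}$$

The loss $\ell(r,y)$ is the squared norm of $(1-r(y),r)$ in $\mathbb R\times L^2(\lambda)$, and it is at most 2. The function $v\mapsto\exp(-\|v\|^2/4)$ is concave on $\|v\|^2\le2$. Hence

$$e^{-\ell(\hat r_k,Y_k)/4}\ge\sum_j\omega_{k,j}\,e^{-\ell(r_k^{(j)},Y_k)/4}.$$

The product of the right-hand sides telescopes along each residue class modulo $h$. For every $j$ this gives

$$\sum_{k\le n}\ell(\hat r_k,Y_k)\le\sum_{k\le n}\ell\big(r_k^{(j)},Y_k\big)+4hj\log2.\tag{B.6}$$

Put $e_k(r)=\int(1+p_k)(r-r_k)^2\,d\lambda$. If $r$ is determined by $\bar X_O(k)$, completing the square gives

$$\mathbb E[\ell(r,Y_k)\mid\bar X_O(k)]=e_k(r)+\int r_k\,d\lambda.$$

Along each residue class, the losses minus these conditional expectations are bounded martingale differences, so their averages tend to zero almost surely. By (B.6) and the ergodic theorem,

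$$\limsup_n\frac1n\sum_{k\le n}e_k(\hat r_k)\le\mathbb E\big[e_0(r_0^{(j)})\mid\mathcal I\big]\quad\text{for every }j.$$

Here $\mathcal I$ is the invariant $\sigma$-algebra, and $r_0^{(j)}$ uses the true past. The replacement of early observations by zero affects only finitely many terms for each $j$. Our step functions are dense among the $[0,1]$-valued functions in $L^2$ of the finite measure $(1+p_0)\,d\mathbb P\,d\lambda$. Thus $\inf_j\mathbb E\,e_0(r_0^{(j)})=0$, and (B.5) follows.

Next regard $\Psi$ as a map from its domain in $L^2(\lambda)\times L^1(\lambda)$ to $L^1(\lambda)$. We show that it is almost surely continuous at $(r_0,\pi_0)$. Let $(r,\pi)$ tend to this point. Then $r/(1-r)\to p_0$ in measure, so its normalisation tends to $p_0$ in $L^1$ by Lemma A.1. All marginals then converge in $L^1$. Since $p_0>0$ almost everywhere, all conditional densities converge in measure.

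For any input density, the integrand in (3.2) is a probability density with respect to $\lambda$, as one sees by integrating backwards in time. By Scheffé's lemma it converges in $L^1$, and hence so does $g_j$. The product (3.1) therefore converges in measure to $w_0$, which is a probability density by Theorem 3.3. A second application of Lemma A.1 gives the continuity, and $\Psi(r_0,\pi_0)=w_0$.

Let $o_\delta(r,\pi)\le2$ be the diameter of the image under $\Psi$ of the open $\delta$-ball around $(r,\pi)$. It is lower semicontinuous and hence measurable. As $s$ has finite memory, the estimator uses the true $\pi_k$ for all large $k$, and then

$$\|\hat w_k-w_k\|_1\le o_\delta(r_k,\pi_k)+2\cdot\mathbf 1\{\|\hat r_k-r_k\|_2\ge\delta\}.$$

By (B.5) and the ergodic theorem, the upper limit of the averages in (3.3) is at most $\mathbb E[o_\delta(r_0,\pi_0)\mid\mathcal I]$. The expectation of this bound tends to zero with $\delta$, by continuity. This proves (3.3).

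Finally, the averages of a stationary ergodic integrable sequence in a separable Banach space converge almost surely in norm to its mean (Mourier 1953). For ergodic $\mathbb P$ we thus have $n^{-1}\sum_{k\le n}w_k\to\mathbb Ew_0$ in $L^1(\lambda)$. By Theorem 3.3, the $B$-marginal of $\mathbb Ew_0$ is the density of the effect. $\square$

*Proof of Theorem 3.5* We construct a cell that depends on a parameter $\theta=\pm\frac12$. Parities are used as in Shpitser and Pearl (2006), and hidden bits are split into shares as in secret sharing (Shamir 1979).

There are finitely many sets that separate at $a$. We can therefore choose $L$ so that no study records any of them at $L$ consecutive times. Let $\Pi$ be the set of paths in $G^*$ from $\mathrm{bd}(a)$ to $\mathrm{fd}(a)$ without repeated vertices. It is nonempty, because the empty set is covered.

*Step 1: the cell.* All densities are relative to independent fair bits, and $\varepsilon=\frac12$. Let $K$ be connected by dashed edges, and let $\mu=\pm1$ be a function of bits located in $\mathrm{cl}(K)$ before time $t$. A *gate* on $K$ at time $t$ with input $\mu$ consists of one new bit at each $(v,t)$, $v\in K$. These bits have conditional density $1+\varepsilon y\mu$, where the *output* $y$ is their product.

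For each $\gamma=(u_0,\dots,u_k)\in\Pi$ we introduce the following bits, suppressing the index $\gamma$.

1. There are *secrets* $\zeta$ at $u_0$ and $\xi_i^+,\xi_i^-$ at $u_i$ for $0\le i\le k$. Each secret is the product of its own $L$ independent fair bits, called *shares*. These are located at its vertex at the times $-d-L,\dots,-d-1$.

2. For $1\le i\le k$ and each sign there is a gate at time $-d$, with input $\xi_{i-1}^\pm\xi_i^\pm$ and output $y_i^\pm$. It is placed on a block of $N$ whose closure contains $u_{i-1}$ and $u_i$.

3. There are a *switch* $\eta$ at $(a,1)$ and further bits with product $\beta$. Given the secrets, their joint density is
$$1+\varepsilon\,\beta\,\zeta\,\xi_0^{-\eta}.\tag{B.7}$$
If $u_0\in\mathrm{cl}(a)$, there is one further bit, at $(a,0)$. Otherwise choose a block $K'$ of $K_a\setminus\{a\}$ with $u_0\in\mathrm{cl}(K')$, and place one bit at each $(v,1)$, $v\in K'$.

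4. There is a gate at time 2 with input $\xi_k^{\eta}$ and output $z$. It is placed on a block of $F$ whose closure contains $a$ and $u_k$.

Thus the switch sends one of two chains of secrets to the last gate, while (B.7) involves the other chain. The parameter enters through a single gate on $K_a$ at time $-d$. This gate has output $\alpha$ and uses $\theta$ in place of $\varepsilon$, with density

$$1+\theta\,\alpha\prod_{\gamma\in\Pi}\zeta_\gamma.\tag{B.8}$$

Every bit that is a factor of $\alpha$, or of some $\beta$, $y_i^+$ or $z$, is now relayed to $B$ by its own chain of one-vertex gates, each taking the preceding bit as input. A bit outside $D$ sits in $N$ at time $-d$. It is first relayed along a directed path of $G$, reaching $D$ before time 0.

From $D$ the relay follows a directed path to $B$ in the modified graph of Sect. 3, with at most $d-1$ steps. Step $i$ takes place at time $2i+1$ if it uses an arrow retained from $G$, and at time $2i+2$ otherwise. In the latter case the new bit is an independent fair bit in the cell, and the gate will be operated by the strategy. At time $h=2d+1$, each $b\in B$ has a final gate, whose input is the product of the bits delivered to $b$.

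*Step 2: Markov properties.* The groups of bits created at a given time are conditionally independent given the past, so we may check (M1) and (M2) for each group. Any proper subset of the bits of a gate is uniform given the past. Since $K$ is connected by dashed edges, this implies both properties.

In the first case of (B.7), both bits lie at $a$ and depend only on earlier bits in $\mathrm{cl}(a)$. In the second case, the bits lying in a set $E$ are uniform unless $K'\subseteq E$, and then $u_0\in\mathrm{cl}(E)$. This gives (M1). For (M2), let $E,E'$ be disjoint with no dashed edge between them. If $K'\not\subseteq E\cup E'$, the bits in $E\cup E'$ are uniform. Otherwise $K'\subseteq E$, say. Then $a\notin E'$, because $a$ has a dashed edge to $K'$, so $E'$ contains no bit of the group.

Lemma A.2 now gives two laws in $\mathcal P(G)$ with the stated regularity. We use the same partitions of $\mathbb R$ for both.

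*Step 3: no study detects $\theta$.* Fix a study. As the copies are independent, it suffices to consider the recorded bits of one copy. The set of vertices recorded at all $L$ share times of that copy does not separate at $a$, so some $\gamma\in\Pi$ avoids it. Each secret of $\gamma$ then has an unrecorded share. Summing the joint density over one such share per secret, with all other bits fixed, amounts to averaging over the secrets of $\gamma$ independently.

The secret $\xi_k^{-\eta}$ does not enter the gate at time 2. Averaging in turn over $\xi_k^{-\eta},\dots,\xi_1^{-\eta}$ thus replaces by 1 the densities of the gates with outputs $y_k^{-\eta},\dots,y_1^{-\eta}$. Then $\xi_0^{-\eta}$ occurs only in (B.7), and averaging over it replaces (B.7) by 1. After this, $\zeta_\gamma$ occurs only in (B.8), and averaging over it replaces (B.8) by 1. No remaining factor involves $\theta$.

*Step 4: a strategy detects $\theta$.* Let $A(1)=A_1\cup\{a\}$, let $A(t)=A$ for even $t\ge4$, and let $A(t)=A_1$ otherwise. In copy 0, the strategy sets all switches to $+1$ and operates the relay gates along the added arrows, reading their inputs from $X_C$. It draws all other bits of the controlled series fairly, and encodes the bits as in Appendix A. This is a finite-memory strategy in the sense of Definition 2.1. It keeps the copies independent and leaves all other gates of copy 0 intact.

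In copy 0, the bits that form $\beta$ now follow the marginal of (B.7) over $\eta$. Given the secrets, $\alpha$ and all the variables $\beta$, $y_i^+$, $z$ are independent, with respective means

$$\theta\prod_\gamma\zeta_\gamma,\qquad \tfrac12\varepsilon\zeta(\xi_0^++\xi_0^-),\qquad \varepsilon\xi_{i-1}^+\xi_i^+,\qquad \varepsilon\xi_k^+.$$

Multiplying these and averaging over the secrets gives

$$\mathbb E_s\Big[\alpha\prod_{\gamma\in\Pi}\Big(\beta_\gamma z_\gamma\prod_{i=1}^{k_\gamma}y_{\gamma,i}^+\Big)\Big]=\theta\prod_{\gamma\in\Pi}\frac{\varepsilon^{k_\gamma+2}}2.$$

Each relay gate and each final gate multiplies this expectation by $\varepsilon$. The product of the final bits is a function of $X_B(h)$, and its mean has the sign of $\theta$. The two effects therefore differ.

For the last assertion, take $\nu_b$ to be standard normal. Choose the partition so that the final bit is the sign of $X_b$ and changing that bit reflects the set. Then $|X_b(h)|$ is independent of copy 0, so $\mathbb E_sX_b(h)$ has the sign of $\theta$. $\square$

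*Proof of Theorem 3.2* Theorems 3.3 and 3.4 show that (a) implies (b) and (c). If (a) fails, Theorem 3.5 applies to the single study $S\times\mathbb Z$. The two ergodic laws it provides contradict both (b) and (c). $\square$

*Proof of Theorem 4.2* By Theorem 3.2, the identifying sets are the supersets of $S_1$ that meet all paths in $G^*$ between the pairs in $\mathrm{bd}(a)\times\mathrm{fd}(a)$, $a\in A_1$. This gives (i). For (ii), join a source to $\mathrm{bd}(a)\setminus S_1$ and a sink to $\mathrm{fd}(a)\setminus S_1$ in $G^*-S_1$. Apply the max-flow min-cut theorem with the costs as vertex capacities, and Menger's theorem.

In general the question is an instance of vertex multicut, which asks for at most $k$ vertices whose removal disconnects given pairs. Marx and Razgon (2014) solve this in time $2^{O(k^3)}$ times a polynomial in the size of the graph. This proves (iv).

For (iii), membership in NP follows from the criterion. We reduce from the following problem, which is NP-complete (Dahlhaus et al. 1994): given a graph $\Gamma$ with three terminals $x,y,z$, can the terminals be pairwise disconnected by deleting at most $k$ edges?

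Let $G$ have the vertices $a_1,a_2,b$, a vertex $c_i$ for each vertex $i$ of $\Gamma$, and a vertex $u_e$ for each edge $e$. Write $U_i=\{u_e:i\in e\}$. Draw arrows from $U_i$ to $c_i$ and from $c_i$ to $a_1$ and $b$, for every $i$. Add arrows from $U_x$ to $a_1$, from $U_y$ to $a_2$, from $a_1$ to $b,c_y,c_z$, and from $a_2$ to $c_z$. Take $A_1=\{a_1,a_2\}$ and $B=\{b\}$, so that $D=N=V$.

Every $c_i$ lies in $\mathrm{bd}(a_1)\cap\mathrm{fd}(a_1)$ and must be recorded. On the remaining vertices $u_e$, the graph $G^*$ is the line graph of $\Gamma$. Separation at $a_1$ means cutting $U_x$ from $U_y\cup U_z$, and separation at $a_2$ means cutting $U_y$ from $U_z$. Hence $k+|V(\Gamma)|$ additional series suffice if and only if at most $k$ edges disconnect the three terminals. $\square$
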